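\documentclass[onecolumn,prx,amsmath,amssymb,nofootinbib]{revtex4}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lcol}{\ell_{\rm col}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Ultrametricity and absence of first-order transitions\\ in the $q$-coloring of random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We describe how the proper $q$-colorings of a sparse Erd\H{o}s--R\'enyi $K$-uniform hypergraph are organized, for all $q,K\ge2$ except $q=K=2$ and at every average degree below the colorability threshold. We prove that the overlaps of uniformly random colorings converge in law, that their limit is ultrametric, and that it is a Ruelle probability cascade. No perturbation is added to the model and no exceptional degree is left out. The limit depends continuously on the degree, and it is trivial exactly when the entropy takes its replica symmetric value. We also prove that a random coloring has a local weak limit and that the entropy is continuously differentiable, so that the colorable phase contains no first-order transition. The same results hold for the Potts antiferromagnet at every positive temperature, for all $q,K\ge2$ and all degrees. The mechanism is that the finite trees already present in the hypergraph can play the role of the generic perturbations of spin glass theory.
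\end{abstract}

\maketitle

\section{Introduction}

Much of what is believed about random constraint satisfaction problems (CSPs) comes from their analogy with mean-field spin glasses. According to the cavity method~\cite{MP01,KMRSZ}, once the density of constraints exceeds a condensation threshold, the uniform measure on solutions is carried by a few clusters with random weights. In the simplest scenario, one-step replica symmetry breaking (1RSB), all these clusters are at the same distance from one another. When that scenario is unstable, one expects instead a nested hierarchy of clusters, as in the Sherrington--Kirkpatrick (SK) model~\cite{MPV}.

In dense models this hierarchy is well understood. The Ghirlanda--Guerra identities~\cite{GG} imply that the overlaps between samples are ultrametric~\cite{Pan13} and distributed as in a Ruelle probability cascade~\cite{Ruelle,PanBook}. The identities hold for generic mixed $p$-spin models, which contain interactions of infinitely many orders, because their free energy is differentiable in each coupling~\cite{Tal06,Pan10}. In other models one usually enforces them by adding a random perturbation to the Hamiltonian. The perturbation barely affects the free energy, but it may change the Gibbs measure completely.

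For sparse models the M\'ezard--Parisi formula for the free energy has recently been proved~\cite{OAI-MP,PanMP}, also for the Potts antiferromagnet on random hypergraphs~\cite{PanPotts}. The accompanying structural results concern perturbed Gibbs measures, or measures assumed to satisfy the identities that perturbations produce~\cite{DSF,PanGG,FDS26}. Less is known about the uniform measure on solutions itself. Below condensation its overlaps and its local limit are the replica symmetric ones~\cite{CKPZ,CEJ,CKM}. Above condensation, precise descriptions are available for random regular NAE-SAT with large clause size, where the 1RSB solution can be controlled by moment computations~\cite{NSS,SlySohn}.

Gabri\'e, Dani, Semerjian and Zdeborov\'a~\cite{GDSZ} applied the cavity method to the $q$-coloring of random $K$-uniform hypergraphs and found two phenomena that lie outside this regime. For $q=2$ and $K=3,4$ the 1RSB solution is unstable inside the colorable phase. They conjectured that the solutions are then organized as in the SK model, and asked for rigorous results beyond the Kesten--Stigum point (see~\cite{Gu} for the location of the transition). For $q=2$ and $K\ge4$ they also found two coexisting solutions of the cavity equations. Since the cavity prediction is a minimum over solutions, this raises the possibility that two branches cross and produce a first-order transition between two glassy phases.

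We address both questions for Erd\H{o}s--R\'enyi hypergraphs, for all $(q,K)\neq(2,2)$ and at every average degree below the colorability threshold. The first main result is that the overlaps of uniformly random colorings converge to those of a Ruelle cascade. In particular the solutions are ultrametric, as in the Parisi picture of the SK model. We do not determine the number of levels of the cascade. The second is that the entropy is continuously differentiable and the overlap distribution is continuous, so there is no first-order transition. Both rest on a third result, the local weak convergence of a random coloring. All three also hold at every positive temperature, for all $q,K\ge2$ and all degrees.

The idea is that an Erd\H{o}s--R\'enyi hypergraph is already generic. It contains a positive density of copies of every finite hypertree, and each copy acts as a many-body interaction between the vertices at which it is attached. We show that the colors seen on these copies are self-averaging, and then that hypertrees generate enough interactions to give all the Ghirlanda--Guerra identities.

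Section~\ref{sec:model} defines the model and states the theorems. Section~\ref{sec:local} treats the free entropy and the local limit. Section~\ref{sec:cavity} derives cavity identities and deduces ultrametricity, and Section~\ref{sec:entropy} proves the regularity of the entropy. Open problems are collected in Section~\ref{sec:discussion}. Two appendices contain the interpolation argument and the estimates needed at zero temperature.

\section{Statistical physics formulation and results}
\label{sec:model}

\subsection{Model}

Fix $q,K\ge2$. The random hypergraph $H_N$ has vertex set $[N]$ and contains each $K$-subset independently with probability $\ell_N(K-1)!/N^{K-1}$. The sequence $\ell_N$ converges to the average degree $\ell$. For $\sigma\in[q]^N$ let $\chi_e(\sigma)$ be the indicator that the hyperedge $e$ is monochromatic. At inverse temperature $\beta\in(0,\infty]$ put
\[
t=1-e^{-\beta},\qquad \psi_e=1-t\chi_e,\qquad Z(\beta)=\sum_{\sigma}\prod_{e\in H_N}\psi_e(\sigma).
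\]
We write $\av{\cdot}$ for the average over independent samples $\sigma^1,\sigma^2,\dots$ of the Gibbs measure. For $\beta=\infty$ these are uniformly random proper colorings. If there is no proper coloring, all quantities defined through $\av{\cdot}$ are set to zero. Constants denoted $C$ may change from line to line.

For $\beta<\infty$ the free entropy $\phi(\ell,\beta)=\lim N^{-1}\E\ln Z(\beta)$ exists (see~\cite{BGT,PanPotts} or Lemma~\ref{lem:blocks}). It is nonincreasing in both variables. We define
\[
s(\ell)=\phi(\ell,\infty)=\inf_{\beta<\infty}\phi(\ell,\beta),\qquad \lcol=\sup\{\ell: s(\ell)>-\infty\}.
\]
The next statement shows that these are the entropy and the colorability threshold.

\begin{proposition}\label{prop:zero}
Let $(q,K)\ne(2,2)$. If $\ell<\lcol$, then $H_N$ is $q$-colorable with high probability and $N^{-1}\ln Z(\infty)\to s(\ell)$ in probability. If $\ell>\lcol$, then with high probability $H_N$ is not $q$-colorable.
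\end{proposition}

For $q=2$ the existence of a limiting threshold is due to Zakharov~\cite{Zak}, following the work on $K$-SAT in~\cite{Car,OAI-SAT}. We need the statement about the entropy as a tool, and prove it in Appendix~\ref{app:zero}.

Our theorems hold on the parameter set
\[
\D=\{(\ell,\beta):\ell>0,\ 0<\beta<\infty\}\ \cup\ \{(\ell,\infty):0<\ell<\lcol\},
\]
where the second part is omitted if $q=K=2$. We allow the inverse temperature $\beta_N$ to depend on $N$ as well, and call $(\ell_N,\beta_N)$ \emph{admissible} if it converges to a point $(\ell,\beta)\in\D$. If a quantity converges along all admissible sequences to a limit depending only on $(\ell,\beta)$, then this limit is continuous on $\D$, by a diagonal argument.

\subsection{Overlaps and phase transitions}

Since the colors can be permuted, we compare two configurations through the pairs of vertices to which they give equal colors. Let $\omega(x,x')=q\,\I(x=x')-1$ and
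\[
R(\sigma,\sigma')=\frac1{(q-1)N^2}\sum_{i,j=1}^N\omega(\sigma_i,\sigma_j)\,\omega(\sigma'_i,\sigma'_j),\qquad R_{ab}=R(\sigma^a,\sigma^b).
\]
For $q=2$ this is the square of the Ising overlap. In general, let $\rho(x,x')$ be the fraction of vertices colored $x$ by $\sigma$ and $x'$ by $\sigma'$. If both configurations use all colors equally often, then
\begin{equation}\label{eq:rho}
R(\sigma,\sigma')=\frac{q^2}{q-1}\sum_{x,x'}\big(\rho(x,x')-q^{-2}\big)^2 .
\end{equation}

Consider a random positive semidefinite array $(R_{ab})_{a,b\ge1}$ with unit diagonal, whose law is invariant under finite permutations of the indices. It satisfies the \emph{Ghirlanda--Guerra identities} if
\begin{equation}\label{eq:GG}
n\,\E\big[\Phi\,R_{1,n+1}^k\big]=\E[\Phi]\,\E\big[R_{12}^k\big]+\sum_{a=2}^n\E\big[\Phi\,R_{1a}^k\big]
\end{equation}
for all $n,k\ge1$ and all continuous functions $\Phi$ of $(R_{ab})_{a,b\le n}$. We use the following facts from~\cite{Pan13} and~\cite[Ch.~2]{PanBook}. Under \eqref{eq:GG}, almost surely $R_{12}\ge0$ and $R_{12}\ge\min(R_{13},R_{23})$. Moreover the law of the array is determined by the law $\zeta$ of $R_{12}$. It is called the overlap array of the Ruelle cascade with parameter $\zeta$.

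\begin{theorem}[Ultrametricity]\label{thm:ultra}
For every $(\ell,\beta)\in\D$ there is a probability measure $\zeta_{\ell,\beta}$ on $[0,1]$ with the following property. Along every admissible sequence with limit $(\ell,\beta)$, the array $(R_{ab})$ converges in law under $\E\av{\cdot}$ to the overlap array of the Ruelle cascade with parameter $\zeta_{\ell,\beta}$. In particular, for all $\epsilon>0$,
\[
\E\big\langle\I\big(R_{12}<\min(R_{13},R_{23})-\epsilon\big)\big\rangle\to0 .
\]
The map $(\ell,\beta)\mapsto\zeta_{\ell,\beta}$ is weakly continuous on $\D$.
\end{theorem}

Thus in the limit $R_{ab}\ge r$ is an equivalence relation between samples for every $r\in[0,1]$, and its classes are the clusters at scale $r$. If $m=\zeta_{\ell,\beta}([0,r))$ lies in $(0,1)$, their weights follow the Poisson--Dirichlet law with parameter $m$~\cite[Ch.~2]{PanBook}.

Let $\phi^{\rm RS}(\ell,\beta)=\ln q+\frac{\ell}{K}\ln(1-tq^{1-K})$ be the replica symmetric free entropy.

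\begin{theorem}[No first-order transition]\label{thm:C1}
(i) The function $\phi$ is continuously differentiable on $(0,\infty)^2$. If $(q,K)\ne(2,2)$, then $s$ is continuously differentiable on $(0,\lcol)$.

(ii) On $\D$ the difference $\phi-\phi^{\rm RS}$ is nonpositive and nonincreasing in $\ell$. It vanishes if and only if $\zeta_{\ell,\beta}=\delta_0$.
\end{theorem}

The cascade is therefore nontrivial at every degree strictly between the condensation threshold and $\lcol$. Weak continuity of $\zeta$ is compatible with a discontinuous 1RSB condensation, at which an atom appears far from zero with vanishing mass.

Finally, a \emph{pattern} $\tau$ consists of a finite $K$-uniform hypertree $T$ (connected, possibly a single vertex), with an integer $d_v\ge0$ and a color $x_v$ at each vertex $v$. An occurrence of $\tau$ in $(H_N,\sigma)$ is an injection of the vertices of $T$ into $[N]$ that maps hyperedges to hyperedges and maps each $v$ to a vertex of degree $\deg_T(v)+d_v$ and color $x_v$. Let $X_\tau(\sigma)$ be the number of occurrences.

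\begin{theorem}[Local limit]\label{thm:local}
For every pattern $\tau$ there is a continuous function $c_\tau$ on $\D$ such that, along every admissible sequence, $X_\tau(\sigma)/N\to c_\tau(\ell,\beta)$ in probability under $\E\av{\cdot}$.
\end{theorem}

In other words, the colored hypergraph converges locally, in probability, to a deterministic limit law.

\section{Free entropy and local limit}
\label{sec:local}

\subsection{Concavity in the composition of the hypergraph}

Fix $\beta<\infty$. A \emph{block} $B$ consists of finitely many spins, a positive weight $w_B$ on their colorings, and finitely many \emph{sockets}, each attached to one spin. Its size $\|B\|$ is the number of spins and sockets plus $\max|\ln w_B|$. Given a finite family $\mathbf B$ of blocks, order all the sockets uniformly at random and cut them into consecutive groups of $K$, ignoring the remainder. Each group becomes a hyperedge with factor $\psi$. Let $\Lambda(\mathbf B)$ be the expected logarithm of the resulting partition function.

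\begin{lemma}\label{lem:blocks}
For every measure $\nu$ on a countable set of blocks with $\sum_B\nu(B)\|B\|<\infty$ there is a number $\Psi(\nu)$ with the following property. If the random family $\mathbf B_N$ contains $n_N(B)$ copies of $B$, and $\E\sum_B|n_N(B)/N-\nu(B)|\,\|B\|\to0$, then $\E\Lambda(\mathbf B_N)/N\to\Psi(\nu)$. The function $\Psi$ is concave.
\end{lemma}

This is the interpolation method of Bayati, Gamarnik and Tetali~\cite{BGT}, in the form given by Salez~\cite{Salez} for graphs with prescribed degrees. What matters here is that the weights inside the blocks are arbitrary. The proof is in Appendix~\ref{app:interp}.

To apply the lemma we use the Poisson hypergraph, which has ${\rm Po}(\ell N/K)$ hyperedges with independent uniform endpoints. It can be coupled with $H_N$ so that they differ in $o(N)$ hyperedges on average. Given its degrees, it is a uniform grouping of sockets. One hyperedge changes $\ln Z$ by at most $\beta$, so $\ln Z$ has variance $O(N)$. Taking single vertices as blocks, we see that $N^{-1}\ln Z(\beta_N)\to\phi(\ell,\beta)$ in $L^1$ along admissible sequences with $\beta<\infty$, and that $\phi$ is $\beta/K$-Lipschitz in $\ell$. Below $\lcol$ the Lipschitz constant can be taken independent of $\beta$.

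\begin{lemma}\label{lem:slope}
For $\ell_1<\lcol$ there is $C_0$ such that $\phi(\cdot,\beta)$ is $C_0$-Lipschitz on $(0,\ell_1]$ for all $\beta\le\infty$.
\end{lemma}

\begin{proof}
It suffices to treat $\beta<\infty$. Fix $0<h\le1/K$ with $\ell_1+h<\lcol$, and let $\ell\le\ell_1$. Take a uniformly random set $U$ of $\lfloor\epsilon N\rfloor$ vertices and put $\lambda=\ell/(\ell+\epsilon h)$. Draw ${\rm Po}((\ell+\epsilon h)N/K)$ hyperedges, choosing each endpoint uniformly in $[N]$ with probability $\lambda$ and uniformly in $U$ otherwise. Given its degrees this hypergraph is a uniform grouping of sockets, and its degree distribution tends to $(1-\epsilon){\rm Po}(\ell)+\epsilon\,{\rm Po}(\ell+h)$. By Lemma~\ref{lem:blocks}, its free entropy is at least $(1-\epsilon)\phi(\ell,\beta)+\epsilon\phi(\ell+h,\beta)$.

Deleting hyperedges increases $Z$. Keep the hyperedges with no endpoint drawn from $U$. Their number is $N(\ell-(K-1)\epsilon h+O(\epsilon^2))/K$. Each $u\in U$ is the only endpoint drawn from $U$ in ${\rm Po}(h\lambda^{K-1})$ hyperedges, independently for different $u$. Keep one of these whenever possible. This gives $N(\epsilon(1-e^{-h})+O(\epsilon^2))$ further hyperedges. Since $U$ is uniform, their distinguished endpoints form a sample without replacement from $[N]$, which can be turned into an independent sample by changing $O(\epsilon^2N)$ entries on average. All the hyperedges we kept are then independent and uniform. Hence
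\[
(1-\epsilon)\phi(\ell,\beta)+\epsilon\phi(\ell+h,\beta)\le\phi(\ell+\epsilon h',\beta)+O(\epsilon^2),\qquad h'=K(1-e^{-h})-(K-1)h\ge h/2 .
\]
At a point of differentiability, $\epsilon\to0$ gives $0\le-\partial_\ell\phi(\ell,\beta)\le2(\ln q-s(\ell_1+h))/h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

Fix $\tau$ and $(\ell,\beta)\in\D$. Choose $\eta\in(0,1)$ with $\eta(K-1)\ell<1$. Call each hyperedge \emph{internal} with probability $\eta$, independently, and \emph{external} otherwise. We take as blocks the connected components of the internal hypergraph, with one socket for each incidence with an external hyperedge. Let $X'(\sigma)$ count the isomorphisms from $T$ onto a block that send each $v$ to a spin with $d_v$ sockets and color $x_v$. Thus $X'=\sum_BX'_B$, where $X'_B$ is bounded and depends only on the block $B$ and its colors.

All vertices of an occurrence of $\tau$ have bounded degree, so each vertex lies in a bounded number of occurrences. Except for $o(N)$ occurrences that meet short cycles, each is counted by $X'$ with probability $\pi=\eta^{|E(T)|}(1-\eta)^{\sum_vd_v}>0$. By Chebyshev's inequality given $(H_N,\sigma)$, we have $X'=\pi X_\tau+o(N)$ in probability. It is therefore enough to prove that $X'/N$ converges.

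For $\beta'<\infty$ consider the tilted partition function
\[
Z(\beta',\delta)=\sum_\sigma e^{\delta X'(\sigma)}\prod_e\psi_e(\sigma).
\]
One hyperedge changes its logarithm by $O(1)$, so it is concentrated and we may use the Poisson hypergraph. There, given the blocks, the external hyperedges form a uniform grouping of the sockets. The tilt and the internal factors can be absorbed in the weights $w_B$. The internal hypergraph is subcritical, so the frequency of each type of block converges and large blocks carry a vanishing share of the spins, hyperedges and sockets. Lemma~\ref{lem:blocks} thus applies with some measure $\nu_\delta$, and
\[
N^{-1}\ln Z(\beta',\delta)\to F_{\beta'}(\delta):=\Psi(\nu_\delta)\qquad\text{in }L^1 .
\]
The function $F_{\beta'}$ is convex, and Lipschitz uniformly in $\beta'$.

Now tilt each block by $e^{\pm\delta X'_B}$ with independent fair signs. The limiting free entropy becomes $\Psi(\frac12\nu_\delta+\frac12\nu_{-\delta})$. By concavity this is at least $\frac12F_{\beta'}(\delta)+\frac12F_{\beta'}(-\delta)$. By Jensen's inequality over the signs it is at most $F_{\beta'}(0)+C\delta^2$, since $\cosh(\delta X'_B)\le e^{C\delta^2}$. Therefore
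\begin{equation}\label{eq:second}
0\le F_{\beta'}(\delta)+F_{\beta'}(-\delta)-2F_{\beta'}(0)\le2C\delta^2 ,
\end{equation}
with $C$ independent of $\beta'$. If $\beta=\infty$, the decreasing limit $F_\infty=\lim_{\beta'\to\infty}F_{\beta'}$ is finite and convex, and it also satisfies \eqref{eq:second}. In all cases $F_\beta$ is differentiable at $0$. Put $c=F_\beta'(0)$.

Along an admissible sequence we have, in probability,
\[
N^{-1}\ln Z(\beta_N,\delta)\le F_\beta(\delta)+o(1),\qquad N^{-1}\ln Z(\beta_N,0)\ge F_\beta(0)-o(1).
\]
For $\beta=\infty$ the first bound follows from monotonicity in the temperature, and the second from Proposition~\ref{prop:zero}. Given $\epsilon>0$, choose $\delta>0$ with $F_\beta(\delta)-F_\beta(0)<\delta(c+\epsilon)$. Then
\[
\av{\I(X'>(c+\epsilon)N)}\le e^{-\delta(c+\epsilon)N}\,\frac{Z(\beta_N,\delta)}{Z(\beta_N,0)}\to0
\]
in probability. The lower tail is treated with $\delta<0$. \qed

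\section{Cavity identities and ultrametricity}
\label{sec:cavity}

\subsection{Gadgets}

A \emph{gadget} $\Gamma$ is a finite hypertree whose vertices are divided into \emph{terminals} $1,\dots,p$ and \emph{inner} vertices, so that every hyperedge contains an inner vertex. Its weight $W(y)$, for $y\in[q]^p$, is the sum of $\prod_e\psi_e$ over the colors of the inner vertices when the terminals have colors $y$. We only use gadgets whose weight is strictly positive at the limiting temperature.

Functions of $y$ will be evaluated on the colors of independent uniform vertices of $H_N$. We write $y^a$ for the colors of these vertices in $\sigma^a$, and include their choice in $\E$.

\begin{lemma}\label{lem:gadget}
Let $\Gamma_1,\dots,\Gamma_k$ be gadgets with weights $W_i$, and let $f_i$ be functions of their terminal colors. Put $W=\prod_iW_i$ and $f=\prod_if_i$, using independent vertices for different $i$. There are constants $c_i$, depending only on $\Gamma_i$, $f_i$ and $(\ell,\beta)$, such that along every admissible sequence
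\begin{equation}\label{eq:gadget}
\E\,\frac{\big\langle\Phi\,f(y^1)\prod_{a\le n}W(y^a)\big\rangle}{\av{W}^n}=\E\av{\Phi}\prod_{i=1}^kc_i+o(1)
\end{equation}
for every $n$ and every continuous function $\Phi$ of $(R_{ab})_{a,b\le n}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the disjoint union of the gadgets, with $r$ inner vertices in total. Let $H^+$ be the random hypergraph on $N+r$ vertices with the same hyperedge probability as $H_N$. Its parameters are again admissible. A \emph{copy} of $\Gamma$ in $H^+$ is an injection that maps hyperedges to hyperedges, such that the images of inner vertices lie in no other hyperedge. Let $S_f$ be the sum, over all copies, of $f$ evaluated on the colors of the terminals in $\sigma^1$. In particular $S_1$ is the number of copies.

Condition on a given injection being a copy. Removing the inner vertices then leaves a hypergraph distributed as $H_N$. Summing over their colors multiplies its Boltzmann weight by $W$, and the overlaps change by $O(1/N)$. Since $W>0$, the two hypergraphs are colorable simultaneously. By symmetry between injections, the left side of \eqref{eq:gadget} equals
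\begin{equation}\label{eq:palm}
\E\av{\Phi\,S_f}_{H^+}\big/\,\E S_1+o(1).
\end{equation}

For $k=1$, the sum $S_f$ is a linear combination of pattern counts with $d_v=0$ at the inner vertices. Copies with a terminal of degree above $D$ contribute at most $\epsilon_DN$ in expectation, where $\epsilon_D\to0$ as $D\to\infty$. Theorem~\ref{thm:local} thus shows that $S_f/N$ converges in probability to a constant. Also $\E S_1/N$ has a positive limit. Let $c_1$ be the ratio of the two limits. For general $k$, the sum $S_f$ is the product of the $k$ separate sums, up to $O(N^{k-1})$ overlapping choices on average. All moments of $S_1/N^k$ are bounded, so $S_f/\E S_1\to\prod_ic_i$ in $L^1$. Hence \eqref{eq:palm} equals $\E\av{\Phi}_{H^+}\prod_ic_i+o(1)$.

Applying this to $r$ isolated inner vertices and $f=1$ gives $\E\av{\Phi}_{H^+}=\E\av{\Phi}+o(1)$, which completes the proof.
\end{proof}

A \emph{link} between two vertices is a hyperedge containing them and $K-2$ new inner vertices. Summing over the latter gives a weight proportional to $1+\theta_0\,\omega(x,x')$, where
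\[
\theta_0=-\frac{t}{q^{K-1}-t}
\]
is the eigenvalue in the Kesten--Stigum bound. On $\D$ we have $0<|\theta_0|<1$. Write a bar for the average over a uniform color $x$. Then
\begin{equation}\label{eq:omega}
\overline{\omega(\cdot,y)}=0,\qquad\overline{\omega(\cdot,y)\,\omega(\cdot,y')}=\omega(y,y').
\end{equation}
A chain of $m$ links therefore has weight proportional to $1+\theta_0^m\omega$. It acts on functions of a color as $P_{\theta_0^m}$, where
\[
P_\theta M=\theta M+(1-\theta)\overline M .
\]
A chain of even length is called a \emph{leg}. Its parameter ranges over $\Theta=\{\theta_0^2,\theta_0^4,\dots\}\subset(0,1)$, which accumulates at $0$. Hypertrees are colorable, so a gadget whose terminals are all attached through legs has positive weight.

\subsection{The interactions generated by gadgets}

To prove \eqref{eq:GG} we would like to use in \eqref{eq:gadget} a weight $1+\epsilon f$, with
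\begin{equation}\label{eq:f}
f(y)=\prod_{i=1}^k\omega(y_{2i-1},y_{2i}),\qquad p=2k .
\end{equation}
For $k\ge2$ gadgets do not provide this directly, because a weakly attached tree is dominated by its two-body terms. We show that the lower-order terms can be eliminated algebraically.

Let $\mathcal A$ be the finite-dimensional algebra of polynomials in $h_1,\dots,h_p$, modulo $h_1^2,\dots,h_p^2$, whose coefficients are real functions of $y\in[q]^p$. Let $\mathfrak m$ be the ideal generated by the $h_j$. It is nilpotent, so $\exp:\mathfrak m\to1+\mathfrak m$ and its inverse $\ln$ are polynomial maps. A \emph{message} is a function $M:[q]\to1+\mathfrak m$. Let $\mathcal G$ be the smallest set of messages that contains
\[
x\mapsto1+h_j\,\omega(x,y_j),\qquad j=1,\dots,p,
\]
and is closed under pointwise products and under $P_{\theta_0}$. These are the belief propagation messages of rooted hypertrees built from links and legs. Note that the label $j$ may be used by several legs.

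\begin{lemma}\label{lem:algebra}
Let $J$ be a real polynomial function on $1+\mathfrak m$. If $J(\overline M)=0$ for all $M\in\mathcal G$, then $J(1+h_1\cdots h_pf)=0$ for $f$ as in \eqref{eq:f}.
\end{lemma}

\begin{proof}
Let $\mathcal L\subset\mathfrak m^q$ be the Zariski closure of $\ln\mathcal G$, that is, the common zero set of the real polynomials that vanish on $\ln\mathcal G$. Then $J(\overline{e^L})=0$ for all $L\in\mathcal L$. It suffices to show that $\mathcal L$ contains the constant function $h_1\cdots h_pf$.

A polynomial operation that preserves $\ln\mathcal G$ preserves $\mathcal L$. So $\mathcal L$ is closed under addition. With $L$ it contains all positive integer multiples of $L$, hence the whole line through $L$. Thus $\mathcal L$ is a vector space. Likewise it is preserved by $L\mapsto\ln P_\theta e^L$ for $\theta=\theta_0,\theta_0^2,\dots$, hence for all real $\theta$. Consequently, for $L\in\mathcal L$, every coefficient of the polynomial
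\[
(u,\theta)\mapsto\ln P_\theta e^{uL}=\ln\Big(1+\sum_{j\ge1}\frac{u^j}{j!}\big(\theta L^j+(1-\theta)\overline{L^j}\big)\Big)
\]
belongs to $\mathcal L$.

The coefficient of $u\theta^0$ is $\overline L$. Call $L$ \emph{centered} if $\overline L=0$. For centered $L$ the coefficient of $u^m\theta^m$ is $(-1)^{m-1}L^m/m$. By polarization, every product of centered elements of $\mathcal L$ belongs to $\mathcal L$. If $L,L',L''\in\mathcal L$ are centered, it follows that
\begin{equation}\label{eq:three}
\overline{LL'}\,L''=LL'L''-\big(LL'-\overline{LL'}\big)L''
\end{equation}
is again a centered element of $\mathcal L$.

The elements $L_j=h_j\omega(\cdot,y_j)=\ln(1+h_j\omega(\cdot,y_j))$ of $\mathcal L$ are centered. Using \eqref{eq:three} repeatedly, $L_{p-1}\prod_{i<k}\overline{L_{2i-1}L_{2i}}$ is a centered element of $\mathcal L$. Multiply it by $L_p$ and average over $x$. By \eqref{eq:omega} the result is $h_1\cdots h_pf$.
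\end{proof}

\subsection{Proof of Theorem~\ref{thm:ultra}}

By Theorem~\ref{thm:local} the frequency of each color converges to a constant, which is $1/q$ by symmetry. Hence $R_{aa}\to1$.

Fix $k$, and let $p$ and $f$ be as in \eqref{eq:f}. Consider two subsequential limits of the joint law of $(R_{ab})$ and $(y^a)_{a\ge1}$, with expectations $\mathbf E$ and $\mathbf E'$. They may come from different admissible sequences with the same limit. Fix $n$ and $\Phi$. For a function $W$ on $[q]^p$ with $\max|W-1|<1$, put
\[
I(W)=\sum_{m\ge0}\binom{-n}{m}\,\mathbf E\Big[\Phi\,f(y^1)\prod_{a=1}^nW(y^a)\prod_{a=n+1}^{n+m}\big(W(y^a)-1\big)\Big].
\]
Expanding $\av{W}^{-n}$ shows that this is the limit of the left side of \eqref{eq:gadget}. Define $I'(W)$ in the same way with $\mathbf E'$, $n=1$ and $\Phi=1$. If $W$ is proportional to the weight of a gadget, Lemma~\ref{lem:gadget} gives
\begin{equation}\label{eq:I}
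I(W)-\mathbf E[\Phi]\,I'(W)=0 .
\end{equation}
For $W\in1+\mathfrak m$ let $J(W)$ be the coefficient of $h_1\cdots h_p$ in the left side of \eqref{eq:I}. Only the terms $m\le p$ contribute, so $J$ is a polynomial function of $W$.

We claim that $J(\overline M)=0$ for $M\in\mathcal G$. Suppose first that each label is used exactly once in the construction of $M$. Then for $(h_1,\dots,h_p)\in\Theta^p$ the function $\overline M$ is proportional to the weight of a gadget whose $j$-th terminal is attached through a leg of parameter $h_j$. The left side of \eqref{eq:I} is analytic in $h$ near $0$ and vanishes on $\Theta^p$ there. All its Taylor coefficients therefore vanish.

In the general case give each leg its own variable. When the variables with the same label are identified again, the coefficient of $h_1\cdots h_p$ becomes a sum over the ways of selecting one leg of each label. In each term the variables of the other legs may be set to zero, which removes those legs. Each term thus vanishes by the first case, and the claim follows.

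By Lemma~\ref{lem:algebra}, $J(1+h_1\cdots h_pf)=0$. Explicitly,
\[
\mathbf E\Big[\Phi\,f(y^1)\Big(\sum_{a=1}^nf(y^a)-nf(y^{n+1})\Big)\Big]=\mathbf E[\Phi]\;\mathbf E'\big[f(y^1)\big(f(y^1)-f(y^2)\big)\big].
\]
The average of $f(y^1)f(y^a)$ over the choice of the vertices is $(q-1)^kR_{1a}^k$. As $R_{11}=1$ in the limit, we obtain
\[
n\,\mathbf E\big[\Phi\,R_{1,n+1}^k\big]=\mathbf E[\Phi]\;\mathbf E'\big[R_{12}^k\big]+\sum_{a=2}^n\mathbf E\big[\Phi\,R_{1a}^k\big].
\]
With $n=1$ and $\Phi=1$ this shows that $R_{12}$ has the same moments in all subsequential limits, and so the same law $\zeta_{\ell,\beta}$. The identity is then \eqref{eq:GG}. Every limit array is positive semidefinite and exchangeable, so it is the array of the Ruelle cascade with parameter $\zeta_{\ell,\beta}$. This proves convergence along all admissible sequences, and continuity follows. \qed

\section{Regularity of the entropy}
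\label{sec:entropy}

\subsection{The cost of a hyperedge and of a vertex}

We consider two kinds of weights. The first is the weight $\psi$ of a new hyperedge, with $p=K$ arguments. The second is that of a new vertex of degree $d$,
\[
V_d(y)=\sum_{x=1}^q\prod_{i=1}^d\psi(x,y_{i,1},\dots,y_{i,K-1}),
\]
with $p=d(K-1)$ arguments. For such a weight $W$ and $\theta\in[0,1]$, let $W_\theta=P_\theta^{\otimes p}W$. This is the expectation of $W$ after each argument has been resampled with probability $1-\theta$, so
\begin{equation}\label{eq:noise}
\theta^pW\le W_\theta\le W+p(1-\theta)\max W .
\end{equation}
For $\theta<1$ the function $W_\theta$ is strictly positive, even if $\beta=\infty$.

\begin{lemma}\label{lem:vitali}
For $\theta\in[0,1)$ the limit $g_{W,\theta}(\ell,\beta)=\lim\E\ln\av{W_\theta}$ exists along admissible sequences and is continuous on $\D$. Moreover \eqref{eq:gadget}, with $n=1$ and $\Phi=1$, holds when all $W_i$ are equal to $\psi_\theta$.
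\end{lemma}

\begin{proof}
For $\theta\in\Theta$, attaching a leg to each argument of $W$ gives a gadget with weight proportional to $W_\theta$. Lemma~\ref{lem:gadget} then gives the second statement. With $f=\partial_\theta W_\theta/W_\theta$ it also gives the convergence of $\partial_\theta\E\ln\av{W_\theta}$. For $\theta_1<1$, the denominators in these expressions have real part bounded below on a complex neighborhood of $[0,\theta_1]$, so the expressions are analytic and uniformly bounded there. Since $\Theta$ accumulates at $0$, Vitali's theorem extends the convergence, and the identities between the limits, to $[0,\theta_1]$. Finally $W_0$ is constant, so we can integrate from $\theta=0$.
\end{proof}

If $\beta<\infty$, then $W$ is bounded below. By \eqref{eq:noise} the limit $g_W=\lim\E\ln\av{W}$ exists too, and it is continuous in $(\ell,\beta)$. Differentiating $\E\ln Z$ in $\ell$ and letting $N\to\infty$ gives
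\begin{equation}\label{eq:deriv}
\partial_\ell\phi=g_\psi/K .
\end{equation}
Similarly $-\partial_\beta\phi$ is the limiting density of monochromatic hyperedges, which exists and is continuous by Theorem~\ref{thm:local}. This proves Theorem~\ref{thm:C1}(i) for $\beta<\infty$.

We also record the cavity formula in the manner of~\cite{ASS}. Removing a vertex from $H_{N+1}$, taken with parameter $\ell$, leaves $H_N$ with parameter $\ell-(K-1)\ell/N+O(N^{-2})$. Hence for $\beta<\infty$ the increments of $\E\ln Z$ from $N$ to $N+1$ converge, and
\begin{equation}\label{eq:bethe}
\phi=\sum_{d\ge0}e^{-\ell}\frac{\ell^d}{d!}\,g_{V_d}-\frac{\ell(K-1)}K\,g_\psi .
\end{equation}

\subsection{Uniform integrability at low temperature}

To let $\beta\to\infty$ we must exclude rare hyperedges with a very large cost. We use the following deterministic lemma, proved in Appendix~\ref{app:zero}.

Let $\varphi(\sigma,k)\ge0$ be defined for $\sigma\in[q]^n$ and integers $k\ge0$, and nonincreasing in $k$. For a list $\mathcal C$ of constraints put $w(\mathcal C)=\sum_\sigma\varphi(\sigma,k_{\mathcal C}(\sigma))$, where $k_{\mathcal C}(\sigma)$ counts the constraints of $\mathcal C$ violated by $\sigma$. Besides hyperedges we use \emph{clauses} $C_x(S)$, where $x$ is a color and $S$ is a set of $K-1$ vertices. The clause is violated when all of $S$ has color $x$. Let $e_1,e_2,\dots$ be independent uniform $K$-sets and $S_1,S_2,\dots$ independent uniform $(K-1)$-sets. For $z>0$ define
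\[
\kappa_d(w,z)=\P\Big(w\big(C_x(S_1),\dots,C_x(S_d)\big)<z\ \text{ for all }x\in[q]\Big).
\]
We say that $w$ is \emph{$j$-fragile at level $z$} if $\P\big(w(e_1,\dots,e_j)<ze^{j}\big)\ge1/2$.

\begin{lemma}\label{lem:star}
Let $a=q(K-1)/K$. There is $C=C(q,K)$ such that, for $n\ge C$ and $1\le j\le n^{3/2}$, if $w$ is not $j$-fragile at level $z$ then $\kappa_d(w,z)\le C(d+1)^{2q}j^{-a}$ for all $d\ge0$.
\end{lemma}

Note that $a>1$ exactly when $(q,K)\ne(2,2)$.

\begin{lemma}\label{lem:tail}
Let $(q,K)\ne(2,2)$ and $\ell_1<\lcol$. There are $C,\gamma>0$ such that for all $\ell\le\ell_1$, $\beta<\infty$, $d\ge0$ and $L\ge1$,
\[
\limsup_N\P\big(\av{V_d}<e^{-L}\big)\le\frac{C(d+1)^{2q}}{L^{1+\gamma}},\qquad\limsup_N\P\big(\av{\psi}<e^{-L}\big)\le\frac C{L^{1+\gamma}} .
\]
\end{lemma}

\begin{proof}
We may assume that $L$ is large. All bounds below hold up to $o(1)$ as $N\to\infty$. Let $Y_j=-\ln\av{\psi_{e_1}\cdots\psi_{e_j}}$ be the cost of $j$ new hyperedges. Let $\mathcal B_j$ be the event that $\P(Y_j>L/2\mid H_N)\ge1/2$. We claim that
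\begin{equation}\label{eq:Bj}
\P(\mathcal B_j)\le C\min\big(j/L,\ j^4/L^2\big).
\end{equation}
Adding a bounded number of random hyperedges changes the law of $H_N$ by $o(1)$ in total variation. So \eqref{eq:deriv} and Lemma~\ref{lem:slope} give $\E Y_j\le Cj$, and Markov's inequality gives the first bound.

For the second bound put $b=L/(16j)$ and $\theta=1-e^{-b}$. We may assume that $b$ is larger than a constant, since otherwise the bound is trivial. We may also assume $b\le\beta$, since otherwise $Y_j\le j\beta<L/2$. On a monochromatic hyperedge \eqref{eq:noise} gives $\psi_\theta\le(K+1)e^{-b}$, while $\av{\psi_\theta}\ge e^{-Y_1}/2$. Hence
\[
c:=\lim\E\frac{\av{\chi\,\psi_\theta}}{\av{\psi_\theta}}\le\P(Y_1>b/2)+2(K+1)e^{-b/2}\le\frac{Cj}L .
\]
Now tilt the Gibbs measure by $\psi_\theta$ on each hyperedge of two independent groups of $j$ new hyperedges. By Lemma~\ref{lem:vitali}, the expected tilted probability that two given ones are both monochromatic tends to $c^2$. The expected tilted probability that each group contains a monochromatic hyperedge is thus at most $j^2c^2$.

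On the other hand, on $\mathcal B_j$ both groups have cost above $L/2$ with conditional probability at least $1/4$. We have $e^{-2b}\le(1-\theta)(1-1/q)\le\psi_\theta\le1$, so the total tilt lies between $e^{-L/4}$ and $1$. A group of cost above $L/2$ therefore has no monochromatic hyperedge with tilted probability at most $e^{-L/4}\le1/4$. It follows that $\P(\mathcal B_j)/8\le j^2c^2$, which proves \eqref{eq:Bj}.

Apply Lemma~\ref{lem:star} with $z=e^{-L}$, taking for $\varphi(\sigma,k)$ the Gibbs probability of $\sigma$ times $e^{-\beta k}$. Then $\P(\av{V_d}<z\mid H_N)\le\kappa_d(w,z)$. For $j\le L/2$, being $j$-fragile implies $\mathcal B_j$. Considering the least power of two $j\le L/2$ for which $w$ is $j$-fragile, if there is one, we get
\[
\P(\av{V_d}<z)\le C(d+1)^{2q}\Big(L^{-a}+\sum_{j=1,2,4,\dots}j^{-a}\min\big(j/L,\ j^4/L^2\big)\Big).
\]
Choose $\gamma\in(0,1)$ with $1+3\gamma<a$. The minimum is at most $j^{1+3\gamma}L^{-1-\gamma}$, which gives the first assertion.

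For the second, let $v$ be a vertex of the new hyperedge $e$ and let $d$ be its degree in $H_N$. Since $Z_{H_N}\le qZ_{H_N-v}$,
\[
\av{\psi_e}=\frac{Z_{H_N+e}}{Z_{H_N}}\ge\frac1q\,\av{V_{d+1}}_{H_N-v}.
\]
The degree $d$ is independent of $H_N-v$ and asymptotically Poisson, and the neighbors of $v$ are asymptotically independent and uniform. It remains to average the first assertion over $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:C1}}

(i) It remains to treat $\beta=\infty$. Fix $\ell_1<\lcol$. By \eqref{eq:noise} and $\max W\le q$,
\[
p\ln\theta\le\ln\av{W_\theta}-\ln\av{W}\le\ln\big(1+qp(1-\theta)/\av{W}\big).
\]
Lemma~\ref{lem:tail} thus shows that $g_{W,\theta}\to g_W$ as $\theta\to1$, uniformly over $\ell\le\ell_1$ and $\beta<\infty$. Each $g_{W,\theta}$ is continuous on $\D$. So the convergence is uniform up to $\beta=\infty$, and $g_W=\lim_{\theta\to1}g_{W,\theta}$ is continuous on $\D$. Integrating \eqref{eq:deriv} and letting $\beta\to\infty$ gives $s'(\ell)=g_\psi(\ell,\infty)/K$, a continuous function.

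(ii) Fix $(\ell,\beta)\in\D$. Let $D$ be a subsequential limit in law of $\av{\chi_e}$ for a new hyperedge $e$. The colors are balanced, so $\E D=q^{1-K}$. The upper bound in \eqref{eq:noise} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
K\partial_\ell\phi=\lim_{\theta\to1}g_{\psi,\theta}\le\E\ln(1-tD)\le\ln(1-tq^{1-K})=K\partial_\ell\phi^{\rm RS}.
\end{equation}
So $\phi-\phi^{\rm RS}$ is nonincreasing in $\ell$. For $\beta<\infty$ it tends to $0$ as $\ell\to0$, hence it is nonpositive, and the same follows for $\beta=\infty$.

If $\phi=\phi^{\rm RS}$ at $(\ell,\beta)$, then the difference has a maximum there, and \eqref{eq:jensen} is an equality. Thus $D$ is constant. This means that $\E\av{\sum_{x,x'}\rho(x,x')^K}\to\E D^2=q^{2-2K}$, where $\rho$ is the matrix of $(\sigma^1,\sigma^2)$. By strict convexity $\rho$ tends to the uniform matrix, and \eqref{eq:rho} gives $\zeta_{\ell,\beta}=\delta_0$.

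Conversely, let $\zeta_{\ell,\beta}=\delta_0$. Then $\rho$ tends to the uniform matrix, and for $p$ random vertices
\[
\E\sum_{y\in[q]^p}\av{\I(y^1=y)}^2=\E\Big\langle\Big(\sum_x\rho(x,x)\Big)^p\Big\rangle\to q^{-p}.
\]
The joint marginal of these vertices therefore tends to the uniform law. Hence $g_{W,\theta}$, and with it $g_W$, is the logarithm of the uniform average of $W$:
\[
g_\psi=\ln(1-tq^{1-K}),\qquad g_{V_d}=\ln q+d\ln(1-tq^{1-K}).
\]
Formula \eqref{eq:bethe} extends to $\beta=\infty$ by continuity, because Lemma~\ref{lem:tail} gives $|g_{V_d}|\le C(d+1)^{2q}$. Substituting these values yields $\phi=\phi^{\rm RS}$. \qed

\section{Discussion}
\label{sec:discussion}

We return to the two observations of~\cite{GDSZ} that motivated this work.

\begin{itemize}
\item Whether or not the 1RSB solution is stable, the overlaps of random colorings are described by one probability measure $\zeta$, through the same cascade as in dense spin glasses. This covers the bicoloring of $3$- and $4$-uniform hypergraphs throughout the colorable phase. Our argument does not decide how many points the support of $\zeta$ contains. It also does not see the clustering transition, since exponentially many clusters of comparable weight give $\zeta=\delta_0$.

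\item Solutions of the cavity equations may coexist, but the entropy has no corner in the colorable phase. If two smooth branches cross there with different slopes, their minimum cannot be the true entropy on a neighborhood of the crossing.
\end{itemize}

Several questions remain open. We proved the convergence of the array of two-replica overlaps, and it would be natural to extend this to all multi-overlaps, that is, to the full M\'ezard--Parisi order parameter. Lemma~\ref{lem:algebra} does not suffice for this, because it works only to first order in each leg. The proof also relies on the variety of neighborhoods in the Erd\H{o}s--R\'enyi ensemble, so it does not give ultrametricity for random regular hypergraphs. Finally, we expect the method to apply to other sparse models for which interpolation is available, such as $K$-SAT and the hard-core model.

\appendix

\section{Interpolation}
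\label{app:interp}

We prove Lemma~\ref{lem:blocks}. Constants may depend on $q$, $K$ and $\beta$.

A uniform order of $m+1$ sockets is obtained from a uniform order of $m$ sockets by appending the new one and exchanging it with a uniformly chosen position. At most two groups change, so one socket changes $\Lambda$ by at most $2\beta$. Consequently
\begin{equation}\label{eq:lip}
|\Lambda(\mathbf B\cup\{B\})-\Lambda(\mathbf B)|\le C\|B\| .
\end{equation}
We claim that two families with $m=m_1+m_2$ sockets in total satisfy
\begin{equation}\label{eq:super}
\Lambda(\mathbf B_1\cup\mathbf B_2)\ge\Lambda(\mathbf B_1)+\Lambda(\mathbf B_2)-Cm^{4/5}.
\end{equation}
This implies the lemma. Indeed, for finitely supported $\nu$, the values of $\Lambda$ on the families with $\lfloor N\nu(B)\rfloor$ copies of each $B$ are superadditive in $N$ up to $O(N^{4/5})$. Divided by $N$ they converge, by the de Bruijn--Erd\H{o}s lemma~\cite{dBE}. The limit is homogeneous and superadditive in $\nu$, hence concave. The general case follows by truncation and \eqref{eq:lip}.

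If $\min(m_1,m_2)\le m^{4/5}$, we get \eqref{eq:super} by removing the sockets of the smaller family. Otherwise put $\lambda_i=m_i/m$. We create $\lfloor(m-m^{4/5})/K\rfloor$ hyperedges, each of which is either \emph{local} or \emph{mixed}. A local hyperedge picks family $i$ with probability $\lambda_i$ and requests $K$ sockets from it. A mixed hyperedge picks a family in this way independently for each of its $K$ endpoints. The requests are filled with distinct uniformly random sockets of the chosen families.

The expected number of requests to family $i$ is at most $m_i-m^{3/5}$. By Hoeffding's inequality, each family keeps at least $m^{3/5}/2$ free sockets, except with probability $Ce^{-m^{1/5}/C}$. The exceptional event contributes $O(1)$ in total to the comparisons below, and we ignore it.

If all hyperedges are local, adding $O(m^{4/5})$ further ones gives uniform groupings of the two families separately. If all are mixed, the number of requests to the first family is binomial, whereas it would be hypergeometric for an initial segment of a uniform order of all $m$ sockets. Given this number the two laws agree. They can thus be coupled to differ in $O(m^{1/2})$ positions on average. The two extremes are therefore within $O(m^{4/5})$ of $\Lambda(\mathbf B_1)+\Lambda(\mathbf B_2)$ and of $\Lambda(\mathbf B_1\cup\mathbf B_2)$.

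We turn the hyperedges from local to mixed one at a time, conditioning on all the others. For a probability measure $\pi$ on the spins, a new hyperedge with independent endpoints of law $\pi$ changes $\ln Z$ on average by
\[
-\sum_{n\ge1}\frac{t^n}n\Big\langle\sum_{x\in[q]^n}\pi\big(\{i:\sigma_i^1=x_1,\dots,\sigma_i^n=x_n\}\big)^K\Big\rangle .
\]
This is a concave function of $\pi$. Let $\pi_i$ be the law of the spin carrying a uniform free socket of family $i$. Up to an error $O(m^{-3/5})$ from sampling without replacement, a mixed hyperedge contributes the value at $\lambda_1\pi_1+\lambda_2\pi_2$, and a local one the corresponding average of the values at $\pi_1$ and $\pi_2$. Each step thus loses at most $O(m^{-3/5})$, which proves \eqref{eq:super}. \qed

\section{Hard constraints}
\label{app:zero}

The replacement of a short clause by several long ones, and the study of the delay caused by deleting a variable, come from the work on limiting thresholds in~\cite{Car,OAI-SAT,Zak}. A deletion estimate for $3$-SAT is given in~\cite{OAI-comp}. To use all $q$ colors at once we combine these ideas with the choice of a spread link, as in work on sunflowers~\cite{ALWZ}.

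\subsection{Proof of Lemma~\ref{lem:star}}

\emph{Replacing a clause by hyperedges.} We first show that for every $w$, every color $x$ and every integer $1\le g\le n/K$,
\begin{equation}\label{eq:replace}
\P\big(w(C_x(S))<z\big)\le\P\big(w(e_1,\dots,e_g)<Kz\big)+C_Kg^{-(K-1)} .
\end{equation}
Let $U$ be the set of vertices $i$ with $\sum_\sigma\varphi(\sigma,\I(\sigma_i=x))<z$, and put $u=|U|/n$. If $w(C_x(S))<z$, then $S\subset U$. If $e\subset U$, then $w(e)<Kz$, because $\min_{i\in e}\I(\sigma_i=x)\le\chi_e(\sigma)$.

Let $\alpha=\P(S\subset U)\le u^{K-1}$. If $u\le3/g$ there is nothing to prove. Otherwise
\[
\P(e\subset U)\ge\alpha(u-K/n)\ge2\alpha u/3\ge2\alpha/g .
\]
For $\alpha\le1/2$, some $e_i$ lies in $U$ with probability at least $1-e^{-2\alpha}\ge\alpha$. For $\alpha>1/2$ we have $u>1/2$, and this probability is at least $1-e^{-g/6}$. This proves \eqref{eq:replace}. Adding fixed constraints to $w$ gives a function of the same form, so \eqref{eq:replace} can be applied to several independent clauses in turn.

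\emph{Choice of parameters.} Since $\kappa_d$ increases with $d$, assume $d\ge1$. Put
\[
m=\lfloor c\,j^{(K-1)/K}/d\rfloor,\qquad g=\lceil(4qC_Kmd)^{1/(K-1)}\rceil,\qquad\lambda=4qd/m ,
\]
with $c=c(q,K)>0$ small. If $m<4qd$ the asserted bound is trivial. Otherwise $\lambda\le1$, and for small $c$ and large $n$ we have $mdg\le j$, $qK^{md}\le e^j$ and $g\le n/K$. As $\lambda^q\le Cd^{2q}j^{-a}$, it suffices to show that $\kappa_d(w,z)>\lambda^q$ implies that $w$ is $j$-fragile.

\emph{A small core.} Let $E$ be the event defining $\kappa_d$. Choose $I\subset[d]$ and values of $S_I=(S_i)_{i\in I}$ that maximize $\lambda^{|I|}\P(E\mid S_I)$. Comparison with $I=\emptyset$ gives $|I|<q$. By maximality,
\[
\P(E\mid S_I,S_J)\le\lambda^{-|J|}\,\P(E\mid S_I)
\]
for all $J\subset[d]\setminus I$ and all values of $S_J$.

Keep $S_I$ fixed, and draw $m$ independent candidates for each of the other sets. Let $Y$ count the selections of one candidate per index for which $E$ holds. Classifying pairs of selections by the set $J$ on which they agree, we find
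\[
\frac{\E Y^2}{(\E Y)^2}\le\sum_J(m\lambda)^{-|J|}\le\Big(1+\frac1{4qd}\Big)^d .
\]
Hence $\P(Y>0)\ge1-1/(4q)$.

Let $w_x$ be $w$ with the clauses $C_x(S_i)$, $i\in I$, added. When $Y>0$, adding the clauses of color $x$ on all the candidates brings $w_x$ below $z$. Replacing these at most $md$ clauses by means of \eqref{eq:replace}, we obtain
\[
\P\big(w_x(e_1,\dots,e_j)<K^{md}z\big)\ge1-\frac1{2q}\qquad\text{for every }x .
\]
Since $|I|<q$, every $\sigma$ has a color $x$ for which it violates none of the clauses $C_x(S_i)$, $i\in I$. Thus $w\le\sum_xw_x$. By a union bound, $w(e_1,\dots,e_j)<qK^{md}z\le ze^j$ with probability at least $1/2$. \qed

\subsection{The delay caused by deleting a hyperedge}

Let $(q,K)\ne(2,2)$, and fix $\xi\in(1,a)$ and $\ell'>0$. Let $e_1,\dots,e_M$ be independent uniform $K$-subsets of $[N]$, with $M=\lfloor\ell'N/K\rfloor$, and let $G_u$ consist of the first $u$ of them. Write $\mathcal N_r(G)$ for the number of configurations with at most $r$ monochromatic hyperedges. For $A\in\mathbb R$ let
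\[
T(r,A)=\#\{1\le u\le M:\ \mathcal N_r(G_u)\ge e^{A+u}\}.
\]
The set being counted is an initial interval. Define $T^{(i)}(r,A)\ge T(r,A)$ in the same way, with $e_i$ erased from every $G_u$. We claim that, uniformly in $r$ and $A$,
\begin{equation}\label{eq:delay}
\E\sum_{i=1}^M\big(T^{(i)}-T\big)^\xi\le CN .
\end{equation}

Fix a vertex $v$, and condition on the $d$ times at which the hyperedge contains $v$. Let $T^v$ be obtained by erasing all these hyperedges. Then $T^{(i)}\le T^v$ whenever $v\in e_i$, and $d$ has bounded moments. It is thus enough to prove
\begin{equation}\label{eq:delayv}
\E\big(T^v-T\big)^\xi\le C(d+1)^{2q+\xi}.
\end{equation}
Let $w_u$ be defined on the other $N-1$ vertices by letting $\varphi(\sigma,k)$ be the indicator that $\sigma$ has at most $r-k$ monochromatic hyperedges in $G_u-v$. The hyperedges at $v$ are independent of the process $(G_u-v)_u$. Given this process, which determines $T^v$, we have $\P(u>T)\le\kappa_d(w_u,e^{A+u})$. Therefore
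\begin{equation}\label{eq:sumu}
\E\big(T^v-T\big)^\xi\le\xi\,\E\sum_{u\le T^v}\kappa_d(w_u,e^{A+u})\,(T^v-u+1)^{\xi-1}.
\end{equation}

Let $j_*$ be the least power of two that is at least $M$. Let $j(u)$ be the least power of two $j<j_*$ such that $w_u$ is $j$-fragile at level $e^{A+u}$, and put $j(u)=j_*$ if there is none. Lemma~\ref{lem:star} gives $\kappa_d(w_u,e^{A+u})\le C(d+1)^{2q}j(u)^{-a}$.

Since $w_u$ decreases and the level increases with $u$, the property of being $j$-fragile persists after the first time $u_j$ at which it holds. Starting from any $u\ge u_j$, the next $j+d+q$ steps add at least $j$ hyperedges that avoid $v$, and they multiply the level by more than $qe^j$. So $T^v<u+j+d+q$ with conditional probability at least $1/2$. (This is trivial if fewer steps remain.) Iterating,
\[
\E(T^v-u_j+1)_+^\xi\le C(j+d)^\xi .
\]
The times with $j(u)=j<j_*$ thus contribute at most $C(d+1)^{2q}j^{-a}(j+d)^\xi$ to \eqref{eq:sumu}. The same bound holds for $j=j_*$, because $T^v\le M$. Since $\xi<a$, summing over powers of two proves \eqref{eq:delayv}.

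\subsection{Proof of Proposition~\ref{prop:zero}}

If $\ell>\lcol$, then $\phi(\ell,\beta)<0$ for some finite $\beta$, and $Z(\infty)\le Z(\beta)<1$ with high probability. If $\ell<\lcol$, the bound $Z(\infty)\le Z(\beta)$ gives $N^{-1}\ln Z(\infty)\le s(\ell)+o(1)$ in probability. For the lower bound fix $\ell'\in(\ell,\lcol)$ and use the notation above. We remove the violated hyperedges one at a time.

For $1\le r\le M$ we have
\[
\sum_{i=1}^M\mathcal N_{r-1}(G_u-e_i)\ge r\,\mathcal N_r(G_u),
\]
and each term is at most $\mathcal N_r(G_u)$. At least $r/2$ of the terms are therefore at least $\frac r{2M}\mathcal N_r(G_u)$. Take $u=T(r,A)$ and $A'=A-\ln(2M/r)$. Then at least $r/2$ indices satisfy $T^{(i)}(r-1,A')\ge T(r,A)$, and \eqref{eq:delay} gives
\[
\E\big(T(r,A)-T(r-1,A')\big)_+\le C(N/r)^{1/\xi}.
\]
Summing over $r\le\delta N$, for small $\delta>0$, we obtain
\begin{equation}\label{eq:ladder}
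\E\Big(T(\lfloor\delta N\rfloor,A)-T\big(0,A-CN\delta\ln\tfrac1\delta\big)\Big)_+\le CN\delta^{1-1/\xi}.
\end{equation}

On $G_M$ we have $Z(\beta)\le\mathcal N_{\lfloor\delta N\rfloor}(G_M)+q^Ne^{-\beta\delta N}$, and $N^{-1}\ln Z(\beta)\to\phi(\ell',\beta)\ge s(\ell')$ in probability. Taking $\beta$ large shows that $T(\lfloor\delta N\rfloor,A)=M$ with high probability, where $A=N(s(\ell')-\delta)-M$. By \eqref{eq:ladder} and Markov's inequality, for $0<\epsilon<(\ell'-\ell)/K$,
\[
\mathcal N_0\big(G_{M-\lfloor\epsilon N\rfloor}\big)\ge\exp\Big(N\big(s(\ell')-\delta-C\delta\ln\tfrac1\delta-\epsilon\big)\Big)
\]
with probability at least $1-C\delta^{1-1/\xi}/\epsilon-o(1)$.

With high probability $G_{M-\lfloor\epsilon N\rfloor}$ has more distinct hyperedges than $H_N$, so the two can be coupled to make $H_N$ a subhypergraph. Now let $\delta\to0$, then $\epsilon\to0$, and finally $\ell'\to\ell$. Since $s$ is continuous at $\ell$ by Lemma~\ref{lem:slope}, we conclude that $N^{-1}\ln Z(\infty)\ge s(\ell)-o(1)$ in probability. In particular $Z(\infty)>0$ with high probability. \qed

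\end{document}
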